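# A Proximal DC Penalty Method with Implicit Penalty Parameters and Optimal Subproblem Complexity for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the successive proximal difference-of-convex (DC) penalty method of Flocco et al. (2026) so that a barrier inside each convex subproblem determines the penalty parameters. For nonsmooth DC programs with DC constraints and a nearly feasible starting point, we keep their convergence conclusion and add an iteration bound that does not depend on the size of the penalty parameters. We then consider mathematical programs with complementarity constraints (MPCCs) whose other constraints define a compact convex set satisfying the Abadie condition. Let the objective be $g-h$, with $g,h$ convex and differentiable and $\nabla h$ being $L$-Lipschitz, and let $\Delta$ be the initial objective gap. From a nearly feasible point, the method reaches M-stationarity with feasibility tolerance $\varepsilon$ and residual $\eta$ after $O(1+\Delta L/\eta^2+\Delta/(\varepsilon\eta))$ convex subproblems. This bound is independent of the dimension and needs no constraint qualification involving the complementarity constraints. We prove a matching worst-case lower bound, which holds for randomized methods that may solve arbitrary convex subproblems. For MPCCs over polytopes, our penalty parameters stay bounded as $\varepsilon\to0$, whereas those of the original method need not.

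*Key words and phrases.* DC programming, Complementarity constraints, Penalty methods, M-stationarity, Oracle complexity.

## 1. Introduction

The DC algorithm (DCA) minimizes a difference of convex functions by repeatedly linearizing the subtracted function and solving the resulting convex problem. We study it for the constrained problem

$$\min_{z\in C}\ f(z)\quad\text{s.t.}\quad\theta_i(z)=0,\quad i=1,\dots,n.\tag{1.1}$$

Throughout, $C\subseteq\mathbb R^N$ is nonempty, convex, and compact. We have $f=g-h$ and $\theta_i=\phi_i-\psi_i$ with convex functions $g,h,\phi_i,\psi_i:\mathbb R^N\to\mathbb R$, and $\theta_i\ge0$ on $C$. Every DC equality constraint can be written this way, since the absolute value of a DC function is DC. Penalty versions of the DCA (Le Thi et al. 2014) work with

$$\min_{z\in C}\ f(z)+\sum_{i=1}^n\gamma_i\theta_i(z),\qquad\gamma\ge0.\tag{1.2}$$

The successive proximal DCA (SPDCA) of Flocco et al. (2026) uses a single penalty function $\theta$. It increases the penalty parameter whenever the step is short and $\theta>\varepsilon$. Their main result, Theorem 4.5, assumes that $\theta$ has no infeasible stationary points. It states that cluster points are critical for the penalty problem and satisfy $\theta\le\varepsilon$. It gives no iteration bound, and the authors ask whether the parameter stays bounded as $\varepsilon\to0$ without the Mangasarian–Fromovitz constraint qualification (CQ).

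### 1.1. Application to MPCCs

The main application is the MPCC

$$\min_{z=(x,y,u)\in C}\ f(z)\quad\text{s.t.}\quad x_iy_i=0,\quad i=1,\dots,n,\tag{1.3}$$

where

$$C=\{z:\ r(z)\le0,\ q(z)=0,\ x\ge0,\ y\ge0\}.$$

The components of $r$ are convex and differentiable, and $q$ is affine.

Flocco et al. show that exactly feasible critical points of their penalty problem are strongly (S-)stationary. Their convergence theorem, however, gives only approximate feasibility. Example 5.4 shows that their method can miss even the weaker property of Mordukhovich (M-)stationarity. The latter is the natural target: for affine $r$ it holds at every local minimizer (Ye 2005), while S-stationarity can fail there (Scheel and Scholtes 2000).

Several methods have M-stationary limits under suitable CQs. They include the relaxation of Kanzow and Schwartz (2013) and the augmented Lagrangian methods of Guo and Deng (2022) and Jia et al. (2023). For relaxations, this property is sensitive to how accurately the nonconvex subproblems are solved (Kanzow and Schwartz 2015; Dussault et al. 2020). Gfrerer (2014) and Benko and Gfrerer (2018) give finite procedures that search the adjacent branches for multipliers or a descent direction. The stronger property of B-stationarity is obtained by Birgin and Martínez (2026) under a linear independence CQ. Hu et al. (2026) obtain it almost surely for quadratic problems by sampling among up to $2^n$ branches.

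The closest complexity results that we know are the following. Wang et al. (2025) reach $\varepsilon$-approximate Clarke stationarity, which is weaker than M-stationarity, in $O(\varepsilon^{-4}\log(1/\varepsilon))$ iterations from a nearly feasible point. Wang et al. (2026) analyze the complexity of approximate M- and Clarke stationarity for vertical complementarity constraints. These works allow nonlinear complementarity functions and count iterations of smoothing methods. We count convex subproblems, the unit of work of a DCA. To our knowledge, the number of convex subproblems needed for M-stationarity has not been determined before.

### 1.2. Summary of Contributions

As in Flocco et al. (2026), convex subproblems are solved exactly. The bounds are counted from a nearly feasible point $z^0$, and $\Delta:=f(z^0)-\min_Cf$.

(i) For the general problem (1.1), Theorem 4.3 gives the conclusion of their Theorem 4.5 for our method. It also gives a certificate of accuracy $\mu$ after $O(1+\Delta/\mu)$ subproblems, however large the penalty parameters are. In this certificate, constraints that hold exactly carry only small parameters.

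(ii) For the MPCC (1.3) under Assumption 1 below, Theorem 5.1 gives an $(\varepsilon,\eta)$-M-stationary point after at most
$$2+18\,\Delta\left(\frac L{\eta^2}+\frac1{\varepsilon\eta}\right)\tag{1.4}$$
convex subproblems. For $\eta=\varepsilon$, this is $O(\varepsilon^{-2})$.

(iii) Theorem 6.1 shows that (1.4) is optimal among dimension-independent bounds, up to an absolute constant. The second term is necessary even for convex objectives over polytopes, so it is caused by the complementarity constraints.

(iv) The boundedness question has a negative answer for SPDCA (Example 5.4). For our method on MPCCs over polytopes, the answer is positive (Theorem 5.2).

Several ingredients are known. The DC function $\min\{x_i,y_i\}$ is used as a penalty by Jara-Moroni et al. (2018), and its sublevel sets form the relaxation of Kanzow and Schwartz (2013). Attaching multipliers only to violated constraints is the complementary violation idea of Bertsekas and Ozdaglar (2002). Barriers for nonconvex constraints are analyzed by Hinder and Ye (2024) and De Marchi and Themelis (2024). The lower bound $\Delta L/\eta^2$ for smooth unconstrained problems is due to Carmon et al. (2020). We follow their use of a hidden chain; see also Woodworth and Srebro (2016) for proximal oracles.

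Section 2 fixes the stationarity notions. Sections 3 and 4 present and analyze the method, and Section 5 treats MPCCs. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Optimality Conditions for DC Programs

We write $\mathcal N_C$ for the normal cone of $C$, $\|\cdot\|$ for the Euclidean norm, and $\|d\|_B^2=\langle d,Bd\rangle$. For a convex function $H$ and $\delta\ge0$, let

$$\partial_\delta H(z)=\{w:\ H(z')\ge H(z)+\langle w,z'-z\rangle-\delta\ \text{ for all }z'\}.$$

It follows from the definition that

$$w\in\partial H(z')\ \Longrightarrow\ w\in\partial_\delta H(z)\quad\text{for all }\delta\ge H(z)-H(z')-\langle w,z-z'\rangle.\tag{2.1}$$

Put $G_\gamma=g+\sum_i\gamma_i\phi_i$ and $H_\gamma=h+\sum_i\gamma_i\psi_i$.

**Definition 2.1.** A point $z\in C$ is *critical* for (1.2) if $\partial H_\gamma(z)\cap(\partial G_\gamma(z)+\mathcal N_C(z))\ne\emptyset$.

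### 2.2. Stationarity Conditions for MPCCs

The following assumption is used only for (1.3). Its CQ concerns the convex set $C$ alone and is Assumption 1 of Flocco et al. (2026). It holds whenever $r$ is affine.

**Assumption 1.** The functions $g,h$ are differentiable, $\nabla h$ is $L$-Lipschitz on $\mathbb R^N$, and the Abadie CQ holds at every point of $C$.

**Definition 2.2.** Let $\varepsilon,\eta\ge0$. A point $z\in C$ is *$(\varepsilon,\eta)$-M-stationary* if $\min\{x_i,y_i\}\le\varepsilon$ for all $i$ and there are multipliers $\lambda,\nu,\xi,\zeta$ with

$$\|\nabla f(z)+\nabla r(z)\lambda+\nabla q(z)\nu-(\xi,\zeta,0)\|\le\eta,\qquad\lambda\ge0,\quad\lambda^\top r(z)=0,\tag{2.2a}$$

$$\xi_i=0\ \text{ if }x_i>\varepsilon,\qquad\zeta_i=0\ \text{ if }y_i>\varepsilon,\tag{2.2b}$$

$$\xi_i\zeta_i=0\quad\text{or}\quad\xi_i,\zeta_i\ge0,\qquad i=1,\dots,n.\tag{2.2c}$$

For $\varepsilon=\eta=0$, this is M-stationarity. The residual in (2.2a) is not scaled by the multipliers, and (2.2c) must hold exactly.

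## 3. The Algorithm

Fix $\varepsilon,\mu>0$. With $t_+=\max\{t,0\}$, define

$$p(t)=\begin{cases}-\mu\log(1-t_+^2/\varepsilon^2),&t<\varepsilon,\\+\infty,&t\ge\varepsilon,\end{cases}\qquad\Phi(z)=f(z)+\sum_{i=1}^np(\theta_i(z)).$$

The function $p$ is nonnegative, nondecreasing, convex, and lower semicontinuous. It is continuously differentiable on $(-\infty,\varepsilon)$, and $p'(t)=2\mu t/(\varepsilon^2-t^2)$ on $[0,\varepsilon)$.

Given $a^k\in\partial h(z^k)$ and $b_i^k\in\partial\psi_i(z^k)$, we use the convex majorants

$$f^k(z)=g(z)-h(z^k)-\langle a^k,z-z^k\rangle,\qquad\theta_i^k(z)=\phi_i(z)-\psi_i(z^k)-\langle b_i^k,z-z^k\rangle$$

of $f$ and $\theta_i$. They are exact at $z^k$.

**Algorithm 1** (Proximal DCA with Implicit Penalty Parameters).

Choose $\varepsilon,\mu,\Gamma>0$ and $z^0\in C$ with
$$\sum_{i=1}^n\theta_i(z^0)^2\le\varepsilon^2/2.\tag{3.1}$$
For $k=0,1,\dots$:

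1. Choose $a^k$, $b_i^k$, and a symmetric matrix $B^k$ with $0\prec B^k\preceq\Gamma I$.
2. Compute
$$z^{k+1}=\operatorname*{arg\,min}_{z\in C}\ M^k(z),\qquad M^k(z):=f^k(z)+\sum_{i=1}^np(\theta_i^k(z))+\tfrac12\|z-z^k\|_{B^k}^2.$$
3. Set $\gamma_i^k=p'(\theta_i^k(z^{k+1}))$ for all $i$.
4. If $\Phi(z^k)-\Phi(z^{k+1})\le\mu\log2$, return $(z^{k+1},\gamma^k)$.

Write $d^k=z^{k+1}-z^k$. Each iteration is an SPDCA step whose penalty parameters are computed together with the new iterate.

**Lemma 3.1.** *The iterates are well defined and satisfy $0\le\theta_i(z^{k+1})\le\theta_i^k(z^{k+1})<\varepsilon$. Moreover, $w^k:=a^k+\sum_i\gamma_i^kb_i^k$ belongs to $\partial H_{\gamma^k}(z^k)$, and*

$$w^k-B^kd^k\in\partial G_{\gamma^k}(z^{k+1})+\mathcal N_C(z^{k+1}).\tag{3.2}$$

*Proof.* Suppose $\Phi(z^k)<\infty$, which holds for $k=0$. The function $M^k$ is lower semicontinuous and strongly convex, and $M^k(z^k)=\Phi(z^k)$. It therefore has a unique minimizer on $C$, and $\Phi(z^{k+1})\le M^k(z^{k+1})<\infty$. This proves the first claim by induction.

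The inclusion $w^k\in\partial H_{\gamma^k}(z^k)$ holds because $\gamma^k\ge0$. By the chain rule, $M^k$ has the same directional derivatives at $z^{k+1}$ as the convex function $f^k+\sum_i\gamma_i^k\theta_i^k+\frac12\|\cdot-z^k\|_{B^k}^2$. Hence $z^{k+1}$ also minimizes this function over $C$, which is (3.2). □

## 4. Convergence Analysis

Define the nonnegative quantities

$$e_k=f^k(z^{k+1})-f(z^{k+1}),\qquad D_k=\sum_{i=1}^n\big[p(\theta_i^k(z^{k+1}))-p(\theta_i(z^{k+1}))\big].$$

**Lemma 4.1.** *For every $k$,*
$$\Phi(z^k)-\Phi(z^{k+1})\ge\|d^k\|_{B^k}^2+e_k+D_k.$$

*Proof.* Strong convexity gives $\Phi(z^k)=M^k(z^k)\ge M^k(z^{k+1})+\frac12\|d^k\|_{B^k}^2$. By definition, $M^k(z^{k+1})=\Phi(z^{k+1})+e_k+D_k+\frac12\|d^k\|_{B^k}^2$. □

The next lemma explains the choice of $p$. A small value of $D_k$ controls the weighted linearization errors and the parameters of the satisfied constraints, with no bound on the other parameters.

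**Lemma 4.2.** *Let $0\le s_i\le t_i<\varepsilon$ and $\gamma_i=p'(t_i)$. If $D:=\sum_i[p(t_i)-p(s_i)]\le\mu\log2$, then*

$$\sum_i\gamma_i(t_i-s_i)\le\frac{2D}{\log2}\qquad\text{and}\qquad\sum_{i:\,s_i=0}\gamma_i^2\le\frac{8\mu^2}{\varepsilon^2}.$$

*Proof.* Put $v_i=(t_i^2-s_i^2)/(\varepsilon^2-t_i^2)\ge0$. Then $p(t_i)-p(s_i)=\mu\log(1+v_i)$. By convexity of the exponential function on $[0,\log2]$,

$$\sum_iv_i\le\prod_i(1+v_i)-1=e^{D/\mu}-1\le\frac D{\mu\log2}\le1.$$

Since $t_i(t_i-s_i)\le t_i^2-s_i^2$, we have $\gamma_i(t_i-s_i)\le2\mu v_i$. If $s_i=0$, then

$$\gamma_i^2=\frac{4\mu^2}{\varepsilon^2}v_i(1+v_i)\le\frac{8\mu^2}{\varepsilon^2}v_i.$$

Summation proves both claims. □

**Theorem 4.3.** *Apply Algorithm 1 to (1.1).*

*(i) It stops after at most $2+\Delta/(\mu\log2)$ subproblems. The output $(z,\gamma)$ satisfies $\theta_i(z)<\varepsilon$ for all $i$, and there is $w\in\partial_{2\mu}H_\gamma(z)$ such that*

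$$\operatorname{dist}\big(w,\partial G_\gamma(z)+\mathcal N_C(z)\big)\le\sqrt{\Gamma\mu},\qquad\Big(\sum_{i:\,\theta_i(z)=0}\gamma_i^2\Big)^{1/2}\le\frac{3\mu}\varepsilon.\tag{4.1}$$

*(ii) Suppose that Step 4 is omitted and $B^k\succeq\rho I$ for some $\rho>0$ and all $k$. Then $d^k\to0$. Every cluster point $z^*$ satisfies $\theta_i(z^*)<\varepsilon$ for all $i$ and is critical for (1.2) with $\gamma_i^*=p'(\theta_i(z^*))$. In particular, $\gamma_i^*=0$ whenever $\theta_i(z^*)=0$.*

*Proof.* (i) By (3.1), $\prod_i(1-\theta_i(z^0)^2/\varepsilon^2)\ge\frac12$. Hence $\Phi(z^0)\le f(z^0)+\mu\log2$. Also $\Phi\ge\min_Cf$ on $C$. Every iteration but the last decreases $\Phi$ by more than $\mu\log2$, which gives the count.

Let $k$ be the last iteration. Lemma 4.1 yields

$$\|d^k\|_{B^k}^2+e_k+D_k\le\mu\log2.\tag{4.2}$$

Apply Lemma 4.2 with $s_i=\theta_i(z)$ and $t_i=\theta_i^k(z)$. It gives the second inequality in (4.1), and also

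$$H_\gamma(z)-H_\gamma(z^k)-\langle w^k,d^k\rangle=e_k+\sum_i\gamma_i(t_i-s_i)\le\frac{2(e_k+D_k)}{\log2}\le2\mu.$$

Thus $w^k\in\partial_{2\mu}H_\gamma(z)$ by (2.1). The first inequality in (4.1) follows from (3.2) and $\|B^kd^k\|^2\le\Gamma\|d^k\|_{B^k}^2\le\Gamma\mu$.

(ii) The values $\Phi(z^k)$ are nonincreasing and bounded below, so $d^k\to0$ by Lemma 4.1. Since $p(\theta_i(z^k))\le\Phi(z^0)-\min_Cf$, the values $\theta_i(z^k)$ stay bounded away from $\varepsilon$.

Take a subsequence along which $z^k\to z^*$. Subgradients are bounded on $C$, so we may assume $a^k\to a\in\partial h(z^*)$ and $b_i^k\to b_i\in\partial\psi_i(z^*)$. Then $\theta_i^k(z^{k+1})\to\theta_i(z^*)$, so $\gamma^k\to\gamma^*$ and $w^k\to w^*\in\partial H_{\gamma^*}(z^*)$. By (3.2), $z^{k+1}$ minimizes $G_{\gamma^k}-\langle w^k-B^kd^k,\cdot\rangle$ over $C$. In the limit, $z^*$ minimizes $G_{\gamma^*}-\langle w^*,\cdot\rangle$ over $C$, so it is critical. □

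For $n=1$, part (ii) is the conclusion of Theorem 4.5 of Flocco et al. (2026). Their hypothesis on infeasible stationary points is needed here only to find $z^0$.

**Proposition 4.4.** *Let $\theta=\phi-\psi$ be a DC function whose zeros in $C$ are the feasible points of (1.1). Suppose that every critical point of $\min_C\theta$ is a zero of $\theta$. Then the proximal DCA for $\min_C\theta$ with $B^k=I$ reaches a point satisfying (3.1) in finitely many steps, from any point of $C$.*

*Proof.* Apply Theorem 4.3(ii) with objective $\theta$ and no equality constraints. All cluster points are feasible, so $\sum_i\theta_i(z^k)^2\to0$ by compactness. □

Criticality here includes $\mathcal N_C$, which Assumption 2(iii) of Flocco et al. omits. The normal cone is needed for their theorem as well. Let $f=0$, $\theta=xy$, and let $C$ be the segment from $(1,1)$ to $(0,4)$. Then $\nabla\theta\ne0$ on $C$. Yet the infeasible point $(1,1)$ is a local minimizer of $\theta$ on $C$, and hence a fixed point of SPDCA.

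## 5. The Penalty Problem for MPCCs

For (1.3), we take

$$\theta_i(z)=\min\{x_i,y_i\}=(x_i+y_i)-\max\{x_i,y_i\}.$$

We let $b_i^k$ be the unit vector of the larger of $x_i^k,y_i^k$, breaking ties arbitrarily. Then $\theta_i^k(z)$ equals either $x_i$ or $y_i$. We call it the *selected* coordinate of pair $i$.

### 5.1. Complexity of M-Stationarity

**Theorem 5.1.** *Suppose Assumption 1 holds, let $\varepsilon,\eta>0$, and set*

$$\mu=\min\left\{\frac{\eta^2}{4(2L+\Gamma)},\ \frac{\varepsilon\eta}6\right\}.$$

*Then Algorithm 1 returns an $(\varepsilon,\eta)$-M-stationary point after at most*

$$2+\Delta\max\left\{\frac{6(2L+\Gamma)}{\eta^2},\ \frac9{\varepsilon\eta}\right\}$$

*convex subproblems. For any choice $\Gamma\le L+\eta/\varepsilon$, this is at most (1.4).*

*Proof.* The count follows from Theorem 4.3(i). Let $k$ be the last iteration and $(z,\gamma)$ the output. By (3.2) and the Abadie CQ, there are $\nu$ and $\lambda,\xi,\zeta\ge0$ with $\lambda^\top r(z)=\xi^\top x=\zeta^\top y=0$ such that

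$$\nabla f(z)+\nabla r(z)\lambda+\nabla q(z)\nu-(\xi,\zeta,0)+\sum_i\gamma_i\nabla\theta_i^k=\nabla h(z^k)-\nabla h(z)-B^kd^k.\tag{5.1}$$

Since $h$ is convex with an $L$-Lipschitz gradient, $\|\nabla h(z)-\nabla h(z^k)\|^2\le2Le_k$ (Nesterov 2004, Theorem 2.1.5). By (4.2) and the Cauchy–Schwarz inequality, the right-hand side of (5.1) has norm at most

$$\sqrt{2Le_k}+\sqrt\Gamma\,\|d^k\|_{B^k}\le\sqrt{(2L+\Gamma)\mu}\le\eta/2.$$

Let $\mathcal I=\{i:\theta_i(z)>0\}$. For $i\in\mathcal I$, both $x_i$ and $y_i$ are positive, so $\xi_i=\zeta_i=0$. We absorb $\gamma_i\nabla\theta_i^k$ by resetting the multiplier of the selected coordinate to $-\gamma_i$. This coordinate is smaller than $\varepsilon$, and the other multiplier is zero. Hence (2.2b) and (2.2c) hold for $i$.

For $i\notin\mathcal I$, we keep $\xi_i,\zeta_i$, which already satisfy (2.2b) and (2.2c), and delete the term $\gamma_i\nabla\theta_i^k$. The vectors $\nabla\theta_i^k$ are orthonormal. By (4.1), the deletions together change the residual by at most $3\mu/\varepsilon\le\eta/2$. This proves (2.2a). □

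**Remark.** If $r$ is affine and $g$ is quadratic, convex quadratic programs suffice. Replace $p$ by $\mu t_+^2/\varepsilon^2$ for $t\le\varepsilon$ and $+\infty$ otherwise, and add the multiplier of the linear constraint $\theta_i^k\le\varepsilon$ to $\gamma_i^k$. Lemma 4.1 and the count are unchanged. For $t_i=\theta_i^k(z)$, (4.2) gives $\sum_{i\notin\mathcal I}t_i^2\le\varepsilon^2\log2$. The constraints with $i\notin\mathcal I$ are thus inactive, and their parameters $2\mu t_i/\varepsilon^2$ have norm at most $2\mu/\varepsilon$. The proof above then applies, with selected coordinates at most $\varepsilon$.

### 5.2. Boundedness of the Penalty Parameters

**Theorem 5.2.** *In the setting of Theorem 5.1, let $r$ be affine. There are $\varepsilon_0,\kappa>0$, depending only on the description of $C$, such that the following hold for $\varepsilon\le\varepsilon_0$.*

*(i) For all $i$ and $k$, we have $\gamma_i^k\le\kappa V$, where $V=\max_C\|\nabla g\|+\max_C\|\nabla h\|+\Gamma\operatorname{diam}C$.*

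*(ii) One projection of the output $z$ onto a face of $C$ gives a feasible point $\bar z$ with $\|\bar z-z\|\le\kappa\varepsilon$. This point is $(0,\eta+\|\nabla f(\bar z)-\nabla f(z)\|)$-M-stationary.*

*(iii) Every cluster point of outputs obtained with $\varepsilon,\eta\to0$ is M-stationary.*

*Proof.* Let $A$ be a subset of the inequalities defining $C$, where the sign constraints count as inequalities. Let $C_A$ be the subset of $C$ on which they are all active, and let $s_A(z)$ be their largest slack at $z$. If $C_A=\emptyset$, then $\min_Cs_A>0$. Choose $\varepsilon_0$ below these finitely many minima. By the error bound of Hoffman (1952), there is $\kappa$ such that $\operatorname{dist}(z,C_A)\le\kappa s_A(z)$ for all $z\in C$ and all nonempty $C_A$.

(i) Let $A$ consist of the sign constraints of the selected coordinates. Then $t:=s_A(z^{k+1})<\varepsilon$, so some $\tilde z\in C_A$ satisfies $\|\tilde z-z^{k+1}\|\le\kappa t$. Testing (3.2) with $\tilde z-z^{k+1}$ gives

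$$\sum_i\gamma_i^k\theta_i^k(z^{k+1})\le\langle\nabla g(z^{k+1})-\nabla h(z^k)+B^kd^k,\ \tilde z-z^{k+1}\rangle\le\kappa Vt.$$

The left-hand side is at least $t\,p'(t)$, and $p'(t)=\max_i\gamma_i^k$ because $p'$ is nondecreasing. This proves (i) if $t>0$. If $t=0$, then $\gamma^k=0$.

(ii) Let $A$ consist of the sign constraints of the last selected coordinates and all inequalities active at $z$. Then $s_A(z)<\varepsilon$. The projection $\bar z$ of $z$ onto $C_A$ is feasible and within $\kappa\varepsilon$ of $z$. The inequality multipliers constructed in Theorem 5.1 are supported on $A$. They therefore satisfy $\lambda^\top r(\bar z)=0$, (2.2b) with $\varepsilon=0$, and (2.2c) at $\bar z$. Since $\nabla r$ and $\nabla q$ are constant, (ii) follows.

(iii) Pass to a subsequence that converges to $z^*$ and along which $A$, $\mathcal I$, and the selected coordinates are fixed. Then $z^*\in C_A$. The multipliers lie in one polyhedral cone, defined as follows: the inequality multipliers are supported on $A$; $\lambda\ge0$; $\xi_i,\zeta_i\ge0$ for $i\notin\mathcal I$; and the unselected multiplier vanishes for $i\in\mathcal I$. The image of this cone under the linear map in (2.2a) is closed, so it contains $-\nabla f(z^*)$. Every element of the cone satisfies the remaining conditions of Definition 2.2 at $z^*$ with $\varepsilon=0$. □

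On polytopes, the initial phase with the bilinear penalty of Flocco et al. adds only a logarithmic term.

**Proposition 5.3.** *Let $r$ be affine and $\theta=x^\top y=\frac14\|x+y\|^2-\frac14\|x-y\|^2$. Under the hypothesis of Proposition 4.4, the initial phase takes $O(\log(1/\varepsilon))$ steps as $\varepsilon\to0$, with a constant depending on $C$.*

*Proof.* Put $\delta(z)=\operatorname{dist}(0,\nabla\theta(z)+\mathcal N_C(z))$. A quadratic function on a polyhedron has Łojasiewicz exponent $1/2$ (Li and Pong 2018). That is, for each $\bar z\in C$ there is $K$ such that $\theta(z)-\theta(\bar z)\le K\delta(z)^2$ for $z\in C$ near $\bar z$. We use this at the zeros of $\theta$. Near any other point, $\delta$ is bounded away from zero, by the hypothesis and lower semicontinuity. Compactness gives $\theta\le K\delta^2$ on $C$ for some $K$.

By (3.2), $\delta(z^{k+1})\le2\|d^k\|$. Lemma 4.1 then gives $\theta(z^{k+1})\le4K(\theta(z^k)-\theta(z^{k+1}))$, so $\theta(z^k)$ decreases geometrically. Finally, $\sum_i\min\{x_i,y_i\}^2\le x^\top y$ on $C$. □

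A standard example shows that the guarantees of Theorems 5.1 and 5.2 fail for the original method.

**Example 5.4.** Let $C=[0,1]^2$, $f=g=-x-y$, and $\theta=xy$, decomposed as above. No infeasible point is critical for $\min_C\theta$. Run SPDCA with scalar matrices $B^k$ and $x^0=y^0$. By symmetry, all iterates have the form $(t,t)$.

Let $\varepsilon,\eta<1$. A critical point $(t,t)$ of $f+\gamma\theta$ with $t<1$ has $t=1/\gamma$. The tolerance $\theta\le\varepsilon^2$ therefore forces $\gamma\ge1/\varepsilon$. Moreover, for $t\le\varepsilon$ the residual in (2.2a) is $\|(1+\xi,1+\zeta)\|$, which is at least $1$ under (2.2c). Thus no iterate is $(\varepsilon,\eta)$-M-stationary.

## 6. A Matching Lower Bound

We consider methods that know $C$, $z^0$, and the constants $\Delta,L,\varepsilon,\eta$, and that learn about $g$ and $h$ through queries. A *query* is any lower semicontinuous convex function $Q:\mathbb R^N\to\mathbb R\cup\{\infty\}$ that is finite somewhere on $C$. The *answer* is the least-norm minimizer $z$ of $g+Q$ over $C$, together with the values and gradients of $g$ and $h$ at $z$. All other computation is free.

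An evaluation at a point of $C$ is one query. So is an iteration of Algorithm 1, an iteration of SPDCA, or a convex subproblem over a branch of the feasible set.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $\Delta,\varepsilon,\eta>0$ and $L\ge0$ satisfy*

$$K:=\Delta\left(\frac L{\eta^2}+\frac1{\varepsilon\eta}\right)\ge\frac1c.$$

*For every possibly randomized method that makes at most $cK$ queries, there is an instance of (1.3) on which its output is $(\varepsilon,\eta)$-M-stationary with probability at most $1/2$. The instance satisfies Assumption 1, $C$ is a polytope, $z^0$ is feasible, and $f(z^0)-\min_Cf\le\Delta$. If $L\le\eta/\varepsilon$, it can be chosen with $h=0$.*

### 6.1. The Hard Instances

The instances hide a sign vector $\sigma\in\{-1,1\}^T$. Let $U=[-1,1]^T$. For $u\in\mathbb R^T$, put

$$t_0=1,\qquad t_j=\sigma_ju_j,\qquad s_j=t_{j-1}+\tfrac14t_j-\tfrac12,\qquad j=1,\dots,T.$$

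For $0\le k\le T$, define

$$R_k(u)=\max\Big\{\sum_{j=1}^T\big(\omega_js_j-\tfrac18\omega_j^2\big):\ 1\ge\omega_1\ge\dots\ge\omega_T\ge0,\ \ \omega_j=0\text{ for }j>k\Big\}.$$

Write $R=R_T$. Let $\omega(u)$ be the unique maximizer for $R(u)$, and let $k(u)$ be the number of its positive entries.

**Lemma 6.2.** *The following statements hold.*

*(a) The function $R_k$ is convex, has a $7$-Lipschitz gradient, and involves only the signs $\sigma_1,\dots,\sigma_k$. On $U$, we have $0\le R_k-R_{k'}\le\frac34(k-k')$ for $k'\le k$.*

*(b) If $k\ge k(u)$, then $R_k$ and $R$ have the same value and gradient at $u$.*

*(c) If $u\in U$ and $k'<k=k(u)$, then $\sum_{j=k'+1}^kt_j\ge\frac25(k-k')-2$.*

*(d) If $u\in U$ and $\|v-\nabla R(u)\|_\infty<\frac14$ for some $v\in\mathcal N_U(u)$, then $k(u)=T$.*

*Proof.* (a) As a function of $s$, the maximum is convex. Its gradient is the maximizer, which is the projection of $4s$ onto a convex set. The map $u\mapsto s$ is affine with linear part of norm at most $5/4$, and $4(5/4)^2<7$. Only $s_1,\dots,s_k$ enter $R_k$. On $U$ we have $s_j\le\frac34$, so setting $\omega_{k'+1},\dots,\omega_k$ to zero loses at most $\frac34(k-k')$.

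(b) The two maximization problems have the same maximizer.

(c) Lowering $\omega_{k'+1}(u),\dots,\omega_k(u)$ by the same small amount is feasible. Optimality therefore gives

$$0\le\sum_{j=k'+1}^k\big(s_j-\tfrac14\omega_j(u)\big)\le\frac54\sum_{j=k'+1}^kt_j+t_{k'}-t_k-\frac{k-k'}2.$$

The claim follows from $t_{k'}-t_k\le2$.

(d) Suppose $t_0=\dots=t_{j-1}=1$. Then $s_1,\dots,s_j\ge\frac14$, so each of the first $j$ summands is strictly increasing in its weight on $[0,1]$. Raising these weights to $1$ is feasible, so $\omega_j(u)=1$. With $\omega_{T+1}:=0$, we get

$$\sigma_j\partial_jR(u)=\tfrac14\omega_j(u)+\omega_{j+1}(u)\ge\tfrac14.$$

Hence $\sigma_jv_j>0$, which forces $t_j=1$. By induction, $\omega_T(u)=1$. □

**Instance I.** Take $u\in U$ and one pair fixed at $x=y=0$. Let $g=0$, $h=R$, and $z^0=0$. Then $f(z^0)-\min_Cf\le T$.

**Instance II.** Let $m=1000$. Take $u\in U$ and pairs $(x_{ji},y_{ji})\in[0,3]^2$ subject to

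$$x_{ji}-y_{ji}=u_j+1-i/m,\qquad j=1,\dots,T,\quad i=1,\dots,2m.\tag{6.1}$$

Let $h=0$ and

$$g(z)=25\sum_j(u_j+1)^2-R(u)-\frac{50}m\sum_{j,i}x_{ji}.$$

By Lemma 6.2(a), $g-\frac{43}2\|u\|^2$ is convex, and this remains true if $R$ is replaced by any $R_k$. Start from the feasible point $u_j=-1$, $x_{ji}=0$, $y_{ji}=i/m$. Then $f(z^0)\le0$ and $\min_Cf\ge-301T$.

In Instance II, the quadratic term limits how far the hidden signs can move the solution of a convex subproblem. Under complementarity, the slope of the last term almost cancels that of the quadratic term.

**Lemma 6.3.** *We have $k(u)=T$ at every $(\varepsilon,\frac15)$-M-stationary point of Instance I, for any $\varepsilon$, and at every $(10^{-3},10^{-5})$-M-stationary point of Instance II.*

*Proof.* For Instance I, apply Lemma 6.2(d) to the $u$-components of (2.2a).

For Instance II, put $\varepsilon=1/m$ and $\eta=10^{-5}$. The upper bounds on $x,y$ are inactive, since $|x_{ji}-y_{ji}|\le2$ and $\min\{x_{ji},y_{ji}\}\le\varepsilon$. Let $\nu_{ji}$ be the multipliers of (6.1). By (2.2a), there is $v\in\mathcal N_U(u)$ such that each of

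$$-\frac{50}m+\nu_{ji}-\xi_{ji},\qquad-\nu_{ji}-\zeta_{ji},\qquad50(u_j+1)-\partial_jR(u)-\sum_i\nu_{ji}+v_j$$

has absolute value at most $\eta$. Adding the first two gives $\xi_{ji}+\zeta_{ji}\le-50/m+2\eta<0$. By (2.2c), exactly one of two cases occurs:

- $\xi_{ji}=0$, and then $|\nu_{ji}-50/m|\le\eta$;
- $\zeta_{ji}=0$, and then $|\nu_{ji}|\le\eta$.

By (2.2b) and (6.1), the first case occurs if $i<m(u_j+1)-1$, and the second if $i>m(u_j+1)+1$. The number of indices $i$ in the first case thus differs from $m(u_j+1)$ by at most $2$. Consequently,

$$|v_j-\partial_jR(u)|\le\frac{100}m+(2m+1)\eta<\frac14,$$

and Lemma 6.2(d) applies. □

### 6.2. The Number of Queries

**Lemma 6.4.** *Let $T\ge1000$ and $S=\lfloor T/1000\rfloor$, and let $\sigma$ be uniformly distributed. In either instance, a deterministic method making $S$ queries receives an answer with $k(u)=T$ with probability at most $e^{-T/100}$.*

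*Proof.* Let $Q_\ell$ be the $\ell$th query, $z^\ell$ the returned point, and $u^\ell$ its $u$-part. Put $k_0=0$ and $k_\ell=\max\{k_{\ell-1},k(u^\ell)\}$. We bound the probability that $k_S=T$.

*Step 1: The answer to $Q_\ell$ is unchanged if $R$ is replaced by $R_{k_\ell}$.* Values and gradients at $z^\ell$ agree by Lemma 6.2(b). In Instance I, the returned point does not depend on $R$. In Instance II, equality of the gradients shows that $z^\ell$ solves both convex problems. By strong convexity in $u$, all solutions of either problem have $u=u^\ell$. The two objectives agree when $u=u^\ell$, so the solution sets coincide.

*Step 2: Progress requires correlation with unseen signs.* Write $k'=k_{\ell-1}$ and $k=k_\ell$. Let $\tilde z^\ell$ be the point returned for $Q_\ell$ when $R$ is replaced by $R_{k'}$, and let $\tilde u^\ell$ be its $u$-part. In Instance I, $\tilde u^\ell=u^\ell$.

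In Instance II, let $J_k$ denote $g+Q_\ell$ with $R_k$ in place of $R$. Then $J_{k'}=J_k+R_k-R_{k'}$. Over $C$, the point $\tilde z^\ell$ minimizes $J_{k'}$, and $z^\ell$ minimizes $J_k$ by Step 1. Strong convexity in $u$ and Lemma 6.2(a) give

$$\tfrac{43}2\|u^\ell-\tilde u^\ell\|^2\le J_{k'}(z^\ell)-J_{k'}(\tilde z^\ell)\le\tfrac34(k-k').$$

In both instances, $\|u^\ell-\tilde u^\ell\|\le\frac15\sqrt{k-k'}$. Lemma 6.2(c) and the Cauchy–Schwarz inequality yield

$$\sum_{j=k'+1}^k\sigma_j\tilde u_j^\ell\ge\frac{k-k'}5-2,$$

which also holds if $k=k'$. Define $a_j=\tilde u_j^\ell$ for $k_{\ell-1}<j\le k_\ell$. If $k_S=T$, summing over $\ell$ gives

$$\sum_{j=1}^T\sigma_ja_j\ge\frac T5-2S\ge0.198\,T.\tag{6.2}$$

*Step 3: Union bound.* Fix integers $0=\bar k_0\le\bar k_1\le\dots\le\bar k_S=T$. Consider the simulated run in which the $\ell$th query is answered using $R_{\bar k_\ell}$. If the method is undefined on a simulated history, let it query $Q=0$. Define $\tilde u^\ell$ and $a_j$ for this run, with $\bar k_\ell$ in place of $k_\ell$.

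By induction, $Q_\ell$ and $\tilde u^\ell$ depend only on the first $\bar k_{\ell-1}$ signs. Hence $a_j\in[-1,1]$ is a function of $\sigma_1,\dots,\sigma_{j-1}$, and the terms $\sigma_ja_j$ are martingale differences bounded by $1$. By the Azuma–Hoeffding inequality, (6.2) has probability at most $\exp(-0.198^2\,T/2)\le e^{-0.019T}$ in the simulated run.

If the real run has $k_\ell=\bar k_\ell$ for all $\ell$, then it coincides with the simulated run by Step 1, and (6.2) holds by Step 2. The number of sequences $(\bar k_\ell)$ is at most

$$\binom{T+S}S\le\big(e(1+T/S)\big)^S\le(1001e)^{T/1000}\le e^{0.008T},$$

where we used that the second expression increases with $S$. The union bound completes the proof. □

*Proof of Theorem 6.1.* For $\alpha,\beta>0$, replace $C$ by $\alpha C$ and $g,h$ by $\beta g(\cdot/\alpha)$ and $\beta h(\cdot/\alpha)$. Queries to the two problems correspond to each other. A point $z$ is $(\varepsilon,\eta)$-M-stationary for the scaled problem exactly when $z/\alpha$ is $(\varepsilon/\alpha,\eta\alpha/\beta)$-M-stationary for the original one.

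- If $L>\eta/\varepsilon$, use Instance I with $\alpha=35\eta/L$, $\beta=175\eta^2/L$, and $T=\lfloor\Delta/\beta\rfloor$. Then $\eta\alpha/\beta=\frac15$ and $7\beta/\alpha^2=L$.
- If $L\le\eta/\varepsilon$, use Instance II with $\alpha=10^3\varepsilon$, $\beta=10^8\varepsilon\eta$, and $T=\lfloor\Delta/(301\beta)\rfloor$. Then $\varepsilon/\alpha=10^{-3}$ and $\eta\alpha/\beta=10^{-5}$.

In both cases, the objective gap is at most $\Delta$, and $T\ge c'K-1$ for an absolute constant $c'>0$. For small enough $c$, we obtain $T\ge1000$ and $cK+1\le S$.

An output outside $C$ is not stationary. An output in $C$ can be treated as one more query, with $Q$ its indicator function. By Lemmas 6.3 and 6.4, for each value of the method's random seed, the output is $(\varepsilon,\eta)$-M-stationary for at most a fraction $e^{-T/100}<\frac12$ of all $\sigma$. Averaging over the seed gives one $\sigma$ with the required property. □

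## 7. Conclusion

Computing the penalty parameters inside the convex subproblem gives an iteration bound that does not depend on their size, and it keeps the parameters of satisfied constraints small. For MPCCs under Assumption 1, the second property yields approximate M-stationarity. From a feasible start, the dimension-independent worst-case number of convex subproblems is of order $\Delta(L/\eta^2+1/(\varepsilon\eta))$ whenever this quantity is large.

The analysis assumes exact subproblem solutions and does not count the cost of computing them. For general DC constraints, we obtain approximate criticality but no bound on the penalty parameters as $\varepsilon\to0$. The numerical behavior of the method has not been tested.
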